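# On the Exact Cost of Fair Representation in Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation of data is fair if every classifier built on it is fair. Its cost is the accuracy lost relative to the best fair classifier on the original data. For binary labels, Agarwal and Deshpande constructed a randomized fair representation whose cost is zero for all cost-sensitive losses, and proposed extending their results to more classes. We determine what the extension looks like. For Demographic Parity (DP) with two groups and $k\ge 20$ labels, every distribution has a fair representation whose cost is at most $\frac12-\frac1k$, simultaneously for all losses with values in $[0,1]$. This is exactly optimal for every even $k\geq 20$, and the representation can be found by linear programming. For any fixed number $m$ of groups, the optimal worst-case cost is $1-\frac1m-\binom m2\frac1k+o(\frac1k)$. Finally, for any number of groups and any convex notion of fairness, one fair representation retains a $1/\sqrt k$ fraction of the optimal fair utility in every task. This is tight within a factor of two.

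## 1 Introduction

Automated decisions about credit, employment and health are often required to treat demographic groups alike. Fair classification asks for the most accurate classifier that meets a statistical requirement such as Demographic Parity (DP), Equal Opportunity (EO) or Predictive Equality (PE). This approach relies on whoever trains the classifier to impose the constraint.

Fair representation gives that responsibility to a data regulator, who transforms the data so that every downstream classifier is fair [10, 15]. Different users of the data price their errors differently, and the regulator does not know these prices. If the loss were known, the regulator could simply release the output of the optimal fair classifier. The difficulty is to serve all losses with one release.

For binary labels this can be done at no cost. Agarwal and Deshpande [1] align the groups by the quantiles of their scores. Their representation does not depend on the relative price of false positives and false negatives, yet it supports an optimal fair classifier for each price. Multi-class classification is the first of their open directions. In this paper we find the guarantee that replaces zero cost when there are $k$ labels.

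**Roadmap of the paper.** Sections 1.1 and 1.2 describe our results and earlier work. Section 2 defines the problem. Section 3 treats DP with two groups, and Section 4 treats more groups. Section 5 covers other notions of fairness, and Section 6 lists what remains open.

### 1.1 Our Results

Let $C(k,m)$ be the cost of the best DP-fair representation, in the worst case over distributions with $k$ labels and $m$ groups. The binary theory gives $C(2,m)=0$.

- **Two groups.** For $k\ge20$ and group proportions $p,q$, we construct a DP-fair representation of cost at most $2pq(1-2/k)$. A matching example gives
$$C(k,2)=\frac12-\frac1k\qquad\text{for every even }k\ge20$$
(Theorem 1). At $k=2$, the same formula is the zero-cost theorem. If the representation may violate DP by $\varepsilon$, the optimal cost is exactly $(1-\varepsilon)(\frac12-\frac1k)$. For $3\le k\le19$ we obtain bounds, but not the exact value.

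- **More groups.** For fixed $m$, we prove $C(k,m)=1-\frac1m-\binom m2\frac1k+O(k^{-8/7})$ (Theorem 2). For all $k$ and $m$, we determine $1-C(k,m)$ up to a logarithmic factor.

- **Other notions of fairness.** For every convex notion, including EO, PE, equalized odds, and their approximate and group-blind versions, a representation with only $k$ values retains a $1/\sqrt k$ fraction of the optimal fair utility. Under equalized odds, $2/\sqrt k$ cannot be guaranteed (Theorem 3).

### 1.2 Related Work

The optimal fair multi-class classifier for a *given* loss is well understood. Xian et al. [13] characterize it under DP through a Wasserstein barycenter, and Zhang et al. [16] give a more recent treatment. McNamara et al. [10] study the accuracy lost by separating the regulator from the user. Lechner et al. [8] show that a representation cannot remain both fair and useful when the distribution or the labeling rule changes. In our setting both are fixed and only the loss varies, which makes the cost a Bayesian form of Le Cam's deficiency [9].

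Apart from [1], the closest work is on privacy-preserving signals, which are DP-fair representations under another name. Strack and Yang [12] identify the most informative such signals with couplings. Lemma 2.3 below is their characterization in our notation, and the bound $C(k,m)\le1-1/m$ follows from it at once. They also prove that the quantile signal is optimal whenever only a posterior mean matters, which gives $C(2,m)=0$ for all losses. He et al. [5] obtain a dominant signal for a binary state and show by example that none need exist for three states. Xu and Zhao [14] and Cavounidis et al. [3] describe undominated signals under more general constraints. To our knowledge, none of these works determines how much is lost, as a function of $k$, by committing to one signal. An analogous question for local differential privacy is studied in [2].

The representation in Theorem 3 maximizes a sum of logarithms, following the classical idea of proportional fairness. Krishnaswamy et al. [7] use that objective to obtain accuracy guarantees for subgroups. We apply it to class recalls.

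## 2 Problem Formulation

### 2.1 Setup

Let $\mathcal P$ be the distribution of $(X,Z,Y)$, where $X$ lies in a finite feature space $\mathcal X$, the group is $Z\in[m]$, and the label is $Y\in[k]$. Write $p_z=\Pr[Z=z]>0$, and let $\mathcal P_z$ be the law of $X$ given $Z=z$. The *score* of $(x,z)$ is the probability vector
$$\mu_z(x)=\Pr[Y=\cdot\mid X=x,Z=z].$$
For vectors in $\mathbb R^k$, $|v|$ is the $\ell_1$ norm and $v\wedge w$ is the coordinatewise minimum. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

A *loss* is a function $\ell:\mathcal A\times[k]\to[0,1]$, where $\mathcal A$ is a finite set of decisions. The *utility vector* of a decision $a$ is $u_a=\mathbf 1-\ell(a,\cdot)$. A classifier $f$ is a randomized map from $\mathcal X\times[m]$ to $\mathcal A$, and its expected loss is $\mathcal L_\ell(f)$. A representation $R$ is a randomized map from $\mathcal X\times[m]$ to a finite set.

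A classifier is *DP-fair* if its output is independent of $Z$. Every classifier $g\circ R$ over a representation is DP-fair exactly when the output of $R$ is independent of $Z$. In that case we call $R$ DP-fair.

### 2.2 Multi-Class Fair Representation Problem

**Definition 2.1 (Cost of Fair Representation).**
$$\mathrm{CFR}(R)=\sup_\ell\Big(\min_g\mathcal L_\ell(g\circ R)-\min_{f\text{ DP-fair}}\mathcal L_\ell(f)\Big).$$

The quantity in parentheses is the cost considered in [1].

**Problem 2.2.** Determine $C(k,m)=\sup_{\mathcal P}\inf_{R\text{ DP-fair}}\mathrm{CFR}(R)$.

**Remark.** The finiteness assumptions do not affect our bounds on $C(k,m)$. For a general feature space, divide the simplex into finitely many cells of $\ell_1$ diameter at most $\delta$, and replace $X$ by the cell containing its score. Averaging a fair classifier within each cell and group keeps it fair and changes its loss by at most $\delta$. So the upper bounds carry over as $\delta\to0$. Each lower bound uses finitely many losses, so an arbitrary representation can be replaced by the tuple of its optimal decisions. These losses have at most $k$ decisions, so they can be written as ordinary $k\times k$ cost matrices.

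### 2.3 Coupling Representations

Let $\Gamma$ be the set of couplings of $\mathcal P_1,\dots,\mathcal P_m$. For $\gamma\in\Gamma$, the representation $R_\gamma$ maps $(x,z)$ to a tuple $(x_1,\dots,x_m)$ drawn from $\gamma$ conditioned on $x_z=x$.

**Lemma 2.3 (Strack and Yang [12]).** *$R_\gamma$ is DP-fair, and the law of $Y$ given its output is $\sum_zp_z\mu_z(x_z)$. For every DP-fair $R$, there is a $\gamma$ such that $R_\gamma$ is at least as accurate as $R$ for every loss.*

*Proof.* The first two claims follow from
$$\Pr[R_\gamma=(x_1,\dots,x_m),Z=z,Y=\cdot\,]=\gamma(x_1,\dots,x_m)\,p_z\,\mu_z(x_z).$$
For the last, let $\gamma_r$ be the product over $z$ of the laws of $X$ given $R=r$ and $Z=z$. Since $R$ is independent of $Z$, the mixture $\gamma=\sum_r\Pr[R=r]\gamma_r$ lies in $\Gamma$, and the law of $Y$ given $R=r$ is $\mathbb E_{\gamma_r}\sum_zp_z\mu_z(x_z)$. The least expected loss is concave in the law of $Y$, so Jensen's inequality gives the claim. ∎

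Fair classifiers also give rise to couplings.

**Observation 2.4.** Let $f$ be DP-fair. Draw $a$ from its output distribution, and draw each $x_z$ from the law of $X$ given $f=a$ and $Z=z$. Then $(a,x_z)$ has the law of $(f,X)$ given $Z=z$. In particular, the law of $(x_1,\dots,x_m)$ lies in $\Gamma$.

Different losses may call for different couplings, even with three labels.

**Example 2.5.** Take two equally likely groups $A,D$ and let $X=Y$. The label is uniform on $\{1,2\}$ in $A$ and uniform on $\{1,3\}$ in $D$. A decision is a set of labels, and its loss is $1$ if it misses the true label and $0$ otherwise.

One user chooses between $\{1\}$ and $\{2,3\}$. Another chooses between $\{1,2\}$ and $\{1,3\}$. Each has a classifier of zero loss that makes both decisions with probability $\frac12$ in both groups.

A coupling puts some mass $\theta$ on each of $(1,1)$ and $(2,3)$, and mass $\frac12-\theta$ on each of $(1,3)$ and $(2,1)$. The two users then lose $\frac12-\theta$ and $\frac\theta2$. By Lemma 2.3, $C(3,2)\ge\frac16=\frac12-\frac13$.

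## 3 Characterizing the Cost of DP-Fair Representation for Two Groups

Call the groups $A$ and $D$, with probabilities $p$ and $q$. We write $x,\mu_x$ for a feature and its score in $A$, and $x',\nu_{x'}$ for those in $D$. Features of probability zero in a group are ignored.

**Theorem 1.** *Let $k\ge20$. Every distribution with two groups has a DP-fair representation $R$ with*
$$\mathrm{CFR}(R)\le2pq\Big(1-\frac2k\Big)\le\frac12-\frac1k.$$
*If $k$ is even, then $C(k,2)=\frac12-\frac1k$. If $k$ is odd, then $\frac12-\frac1{k-1}\le C(k,2)\le\frac12-\frac1k$.*

The proof uses a quantity that compares the coupling $\sigma$ a user wants with the coupling $\gamma$ the regulator supplies.

**Definition 3.1 (Overlap).** For $\sigma,\gamma\in\Gamma$, let
$$s(x,x')=\mu_x+\nu_{x'},\qquad s^\gamma(x,x')=\mathbb E_\gamma[\nu\mid x]+\mathbb E_\gamma[\mu\mid x'],\qquad\Phi(\sigma,\gamma)=\mathbb E_\sigma|s\wedge s^\gamma|.$$

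*Proof of Theorem 1.* Proposition 3.2 gives the lower bound. Lemma 3.3 bounds the cost in terms of overlap, and Lemma 3.4 produces a coupling of large overlap.

Let $M(m,d)$ be the expected maximum load when $m$ balls are thrown independently and uniformly into $d$ bins. We state the lower bound for all $m$, since we will use it again.

**Proposition 3.2.** *If $md\le k$, then $C(k,m)\ge1-M(m,d)/m$.*

*Proof.* Let $Z\in[m]$ and $X\in\mathbb Z_d$ be independent and uniform, and let $Y=(Z,X)$. For $h\in\mathbb Z_d^m$, define a loss with decisions in $\mathbb Z_d$ by
$$\ell_h(a,(z,x))=\mathbb 1[a\ne x+h_z].$$
The classifier $(x,z)\mapsto x+h_z$ is DP-fair and has zero loss.

Given a tuple $(x_1,\dots,x_m)$, the best decision has loss
$$1-\frac1m\max_a\#\{z:x_z+h_z=a\}.$$
For uniformly random $h$, this has mean $1-M(m,d)/m$, whatever the tuple. Hence every $R_\gamma$ loses at least this much for some $h$, and Lemma 2.3 applies. ∎

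**Lemma 3.3.** *For every $\gamma\in\Gamma$, $\ \mathrm{CFR}(R_\gamma)\le pq\big(2-\min_{\sigma\in\Gamma}\Phi(\sigma,\gamma)\big)$.*

*Proof.* Fix a loss and a DP-fair classifier $f$. Let $g_x$ and $g'_{x'}$ be the expected utility vectors of the decisions $f(x,A)$ and $f(x',D)$. Given $R_\gamma=(x,x')$, output $f(x,A)$ with probability $p$, and $f(x',D)$ otherwise. The loss of this rule exceeds that of $f$ by
$$\begin{aligned}
&\mathbb E_\gamma\big[p\langle g_x,\mu_x\rangle+q\langle g'_{x'},\nu_{x'}\rangle-\langle pg_x+qg'_{x'},\,p\mu_x+q\nu_{x'}\rangle\big]\\
&\qquad=pq\,\mathbb E_\gamma\langle g_x-g'_{x'},\,\mu_x-\nu_{x'}\rangle\\
&\qquad=pq\Big(\mathbb E_{\mathcal P_A}\big\langle g_x,\mu_x-\mathbb E_\gamma[\nu\mid x]\big\rangle+\mathbb E_{\mathcal P_D}\big\langle g'_{x'},\nu_{x'}-\mathbb E_\gamma[\mu\mid x']\big\rangle\Big).
\end{aligned}$$
Draw $(a,x,x')$ as in Observation 2.4, and let $\sigma$ be the law of $(x,x')$. The last expression equals $pq\,\mathbb E\langle u_a,s-s^\gamma\rangle$. Since $0\le u_a\le\mathbf 1$ and $|s|=2$, this is at most
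$$pq\,\mathbb E_\sigma|(s-s^\gamma)_+|=pq\,(2-\Phi(\sigma,\gamma)).\qquad∎$$

The product coupling has overlap at least $4/k$ if no coordinate of $s$ ever exceeds $1$. It can fall short when the two scores concentrate on a common label. To repair this, we retain each pair of $\sigma$ in proportion to its excess over $1$, and couple the remaining mass independently.

**Lemma 3.4.** *Let $k\ge20$. For every $\sigma\in\Gamma$, there is a $\gamma\in\Gamma$ with $\Phi(\sigma,\gamma)\ge4/k$.*

*Proof.* All expectations in this proof are under $\sigma$. Define the excess
$$e=e(x,x')=\big(\max_ys(y)-1\big)_+\in[0,1].$$
Since $|s|=2$, at most one coordinate of $s$ exceeds $1$. When $e>0$, call that coordinate $j$. Then $e=\mu(j)+\nu(j)-1$, so
$$e\le\mu(j)\qquad\text{and}\qquad e\le\nu(j).\tag{1}$$
Put $\alpha(x)=\mathbb E[e\mid x]$, $\beta(x')=\mathbb E[e\mid x']$ and $\omega=\mathbb Ee$.

If $\omega=1$, then $\mu=\nu$ almost surely, and $\Phi(\sigma,\sigma)=2$. Otherwise define
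$$\gamma(x,x')=e(x,x')\,\sigma(x,x')+\frac{(1-\alpha(x))\mathcal P_A(x)\,(1-\beta(x'))\mathcal P_D(x')}{1-\omega}.$$
Summing over either variable shows that $\gamma\in\Gamma$. Moreover,
$$s^\gamma=\mathbb E[e\nu\mid x]+\mathbb E[e\mu\mid x']+(1-\alpha(x))\frac{\mathbb E[(1-\beta)\nu]}{1-\omega}+(1-\beta(x'))\frac{\mathbb E[(1-\alpha)\mu]}{1-\omega}.\tag{2}$$

*The retained pairs.* Define a vector $b=b(x,x')$ by
$$b(y)=\mathbb E\big[e\,\mathbb 1[j=y]\,\nu(y)\,\big|\,x\big]+\mathbb E\big[e\,\mathbb 1[j=y]\,\mu(y)\,\big|\,x'\big].$$
By (1), the first term is at most $\mu_x(y)$ and the second is at most $\nu_{x'}(y)$. Thus $b\le s$. The expected mass of $b$ is
$$G:=\mathbb E|b|=\mathbb E[e(1+e)]\ge\omega.\tag{3}$$

*The independent pairs.* Let
$$t=(1-\alpha(x))(1-\beta(x')),\qquad w=\frac{\mathbb E[(1-\alpha)\mu+(1-\beta)\nu]}{1-\omega},\qquad n=(s-b)\wedge\mathbf 1.$$
Equation (2) gives $s^\gamma\ge b+tw$. Therefore, for each label $y$,
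$$\min\{s(y),s^\gamma(y)\}\ge b(y)+\min\{s(y)-b(y),\,t\,w(y)\}\ge b(y)+t\,n(y)\min\{w(y),1\}.$$
Setting $v=\mathbb E[tn]$, we obtain
$$\Phi(\sigma,\gamma)\ge G+\langle v,w\wedge\mathbf 1\rangle.$$

We have $t\le1-\alpha$ and $t\le1-\beta$. So $n\le s$ implies $v\le(1-\omega)w$, and $n\le\mathbf 1$ implies $v\le(1-\omega)\mathbf 1$. Hence $w\wedge\mathbf 1\ge v/(1-\omega)$. By Cauchy–Schwarz, followed by $(|v|-2(1-\omega))^2\ge0$,
$$\Phi(\sigma,\gamma)\ge G+\frac{|v|^2}{k(1-\omega)}\ge G+\frac{4|v|-4(1-\omega)}k.\tag{4}$$

*Combining the two parts.* Truncating $s-b$ at $1$ removes mass at most $e$, so $2-|b|-e\le|n|\le2$. Also $\mathbb E[1-t]\le2\omega$. It follows that
$$|v|=\mathbb E\big[t|n|\big]\ge\mathbb E|n|-2\,\mathbb E[1-t]\ge2-G-5\omega.$$
Substituting into (4) and using (3),
$$\Phi(\sigma,\gamma)\ge\frac4k+G-\frac{4G+16\omega}k\ge\frac4k+G\Big(1-\frac{20}k\Big)\ge\frac4k.\qquad∎$$

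It remains to remove the dependence of $\gamma$ on $\sigma$. The marginals are fixed on $\Gamma$, so $s^\gamma$ is linear in $\gamma$. Hence $\Phi$ is continuous, linear in $\sigma$ and concave in $\gamma$. Since $\Gamma$ is compact and convex, the minimax theorem [11] gives
$$\max_\gamma\min_\sigma\Phi(\sigma,\gamma)=\min_\sigma\max_\gamma\Phi(\sigma,\gamma)\ge\frac4k.$$
Lemma 3.3 now gives the upper bound. For the lower bound, apply Proposition 3.2 with $d=\lfloor k/2\rfloor$ and $M(2,d)=1+1/d$. This proves Theorem 1. ∎

**Remark 3.5.** For the product coupling, $s^\gamma$ is the constant vector $\bar s=\mathbb Es$. Since $\min\{c,c'\}\ge cc'/2$ on $[0,2]^2$, its overlap is at least $\langle\bar s,\bar s\rangle/2\ge2/k$. So for every $k\ge2$,
$$\frac12-\frac1{2\lfloor k/2\rfloor}\le C(k,2)\le\frac12-\frac1{2k}.$$
The product coupling cannot give Theorem 1. If the groups are equally likely and $X=Y$ is uniform and independent of $Z$, its cost for the 0–1 loss is exactly $\frac12-\frac1{2k}$.

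### 3.1 Finding the Representation by Convex Optimization

Apply linear programming duality to the transportation problem $\min_\sigma\Phi(\sigma,\gamma)$. The coupling in Theorem 1 is then found by maximizing
$$\mathbb E_{\mathcal P_A}\varphi+\mathbb E_{\mathcal P_D}\psi$$
over $\gamma\in\Gamma$, real functions $\varphi,\psi$, and vectors $\xi_{x,x'}\in\mathbb R^k$, subject to
$$\varphi(x)+\psi(x')\le\langle\mathbf 1,\xi_{x,x'}\rangle,\qquad\xi_{x,x'}\le s(x,x'),\qquad\xi_{x,x'}\le s^\gamma(x,x').$$
This is a linear program with $O(k\,(\#\mathcal X)^2)$ variables and constraints. No loss function appears in it.

### 3.2 Approximately Fair Representations

Call $R$ *$\varepsilon$-fair* if the selection rates of every binary classifier over it differ by at most $\varepsilon$ between the groups. Equivalently, the laws of $R$ in the two groups are within total variation distance $\varepsilon$. The benchmark in $\mathrm{CFR}$ remains the best exactly fair classifier.

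**Corollary 3.6.** *For even $k\ge20$ and $\varepsilon\in[0,1]$, the worst-case cost of the best $\varepsilon$-fair representation is $(1-\varepsilon)(\frac12-\frac1k)$.*

*Proof.* For the upper bound, release $(x,z)$ with probability $\varepsilon$, and otherwise release the representation of Theorem 1.

For the lower bound, use the distribution of Proposition 3.2 with $m=2$ and $d=k/2$. Append a flag to $R$ that is raised, given $R=r$ and $Z=z$, with probability
$$\frac{\min\{\Pr[R=r\mid A],\Pr[R=r\mid D]\}}{\Pr[R=r\mid z]}.$$
This can only help the user, and the flag is raised with probability at least $1-\varepsilon$. Given $R=r$ and a raised flag, the groups are equally likely. The law of $Y$ is then a mixture of vectors $(\mu_x+\nu_{x'})/2$. By concavity, the least conditional loss, averaged over $h$, is at least $\frac12-\frac1k$. ∎

## 4 Characterizing the Cost of DP-Fair Representation for More Groups

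For any fixed number of groups, the example in Proposition 3.2 is extremal up to $o(1/k)$.

**Theorem 2.** *For fixed $m\ge2$, as $k\to\infty$,*
$$C(k,m)=1-\frac1m-\binom m2\frac1k+O(k^{-8/7}).$$

*Proof.* The maximum load is at most one plus the number of pairs of balls that share a bin. Hence $M(m,d)\le1+\binom m2/d$, and Proposition 3.2 with $d=\lfloor k/m\rfloor$ gives the lower bound.

For the upper bound, set $\delta=k^{-1/7}$. Implied constants depend only on $m$, and $k$ is large in terms of $m$.

Fix a loss and a DP-fair classifier $f$. Given $R_\gamma=(x_1,\dots,x_m)$, draw $a_z\sim f(x_z,z)$ independently for each $z$. Abbreviate $\mu_z=\mu_z(x_z)$ and $u_z=u_{a_z}$. Output the $a_z$ that maximizes $\langle u_z,\sum_ip_i\mu_i\rangle$. Define
$$c_{zi}=\langle\mathbf 1-u_i,\mu_i\rangle+\langle u_z,\mu_i\rangle,\qquad Q=\mathbb E\max_z\sum_ip_ic_{zi}.$$
The utility of $f$ is $\sum_ip_i\mathbb E\langle u_i,\mu_i\rangle$, so our rule has excess loss exactly $1-Q$. It suffices to choose $\gamma$, depending only on $\mathcal P$, such that
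$$Q\ge\frac1m+(1-O(\delta))\binom m2\frac1k.\tag{5}$$

Since $c_{zi}\ge0$ and $c_{zz}=1$, we always have $Q\ge\max_zp_z$. We may therefore assume $\max_zp_z\le\frac1m+\frac{m^2}k$. This gives $p_z\ge\frac1m-\frac{m^3}k\ge\frac1{2m}$ for all $z$. Replacing the maximum in $Q$ by the average over $z$ yields
$$Q\ge\frac1m+\frac1{2m^2}\sum_{z\ne i}\mathbb Ec_{zi}.\tag{6}$$

**Case 1: some coupling satisfies $\sum_{z<i}\mathbb E|\mu_z\wedge\mu_i|\ge\delta$.** Let $\gamma$ be this coupling. We have
$$c_{zi}+c_{iz}=2-\langle u_z-u_i,\mu_z-\mu_i\rangle\ge2-|\mu_z-\mu_i|=2|\mu_z\wedge\mu_i|.$$
By (6), $Q\ge\frac1m+\frac\delta{m^2}$, which implies (5).

**Case 2: every coupling satisfies $\sum_{z<i}\mathbb E|\mu_z\wedge\mu_i|<\delta$.** Let $\gamma$ be the product coupling. The pairs $(x_z,a_z)$ are independent. By fairness, the $a_z$ have a common law, and we write $\bar u=\mathbb Eu_z$. We may assume $Q\le\frac1m+\frac{m^2}k$, so (6) gives
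$$\mathbb E\langle\mathbf 1-u_i,\mu_i\rangle=O(1/k)\qquad\text{and}\qquad\langle\bar u,\mathbb E\mu_i\rangle=O(1/k).\tag{7}$$
We show that, after a small truncation, the decisions behave like balls thrown into bins.

*Truncation.* Call a label $y$ *light* if $\bar u(y)\le1/(\delta k)$. Let $T_z$ be the set of light labels with $u_z(y)\ge1-\delta$. By Markov's inequality, $\Pr[y\in T_z]\le2/(\delta k)$, so $\mathbb E\,\#T_z\le2/\delta$.

Let $S_z=T_z$ if $\#T_z\le\delta^{-2}$, and let $S_z=\emptyset$ otherwise. Each $S_z$ is the same function of $a_z$. Put $\pi(y)=\Pr[y\in S_z]$.

Obtain $\mu'_z$ from $\mu_z$ by keeping only the coordinates $y\in S_z$ with $\mu_z(y)\ge\delta^2$. The expected mass removed is at most the sum of four terms:

- $\delta k\langle\bar u,\mathbb E\mu_z\rangle$, from labels that are not light;
- $\delta^{-1}\mathbb E\langle\mathbf 1-u_z,\mu_z\rangle$, from labels with $u_z(y)<1-\delta$;
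- $\Pr[\#T_z>\delta^{-2}]\le2\delta$, from oversized sets;
- $\delta^2\,\mathbb E\,\#S_z\le2\delta$, from small coordinates.

By (7), $\mathbb E|\mu'_z|\ge1-O(\delta)$.

*The expected weight of collisions.* Let $v=\sum_z\mathbb E\mu'_z$. The vectors $v$ and $\pi$ depend only on the individual laws of the pairs $(x_z,a_z)$. So we may compute them under the joint law of Observation 2.4, in which all the $a_z$, and hence all the $S_z$, coincide. Under that law, put
$$v^\circ=\mathbb E\Big[\mathbf 1\wedge\sum_z\mu'_z\Big].$$
Then $v^\circ\le v$ and $v^\circ\le\pi$. Coordinatewise,
$$\Big(\sum_z\mu'_z-\mathbf 1\Big)_+\le\sum_z\mu_z-\max_z\mu_z\le\sum_{z<i}\mu_z\wedge\mu_i.$$
The assumption of Case 2 gives $|v^\circ|\ge m-O(\delta)$. Therefore
$$\langle\pi,v\rangle\ge\langle v^\circ,v^\circ\rangle\ge(1-O(\delta))\frac{m^2}k.$$

Now return to the product coupling. For $z<i$, let $B_{zi}=\max\{\mu'_i(S_z),\mu'_z(S_i)\}$, where $\mu'(S)=\sum_{y\in S}\mu'(y)$. By independence,
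$$\sum_{z<i}\mathbb EB_{zi}\ge\frac{m-1}2\langle\pi,v\rangle\ge(1-O(\delta))\binom m2\frac mk.\tag{8}$$

*Two collisions rarely occur together.* If $B_{zi}>0$, then $S_z$ meets $S_i$. A given $S_i$ meets a fixed set of size at most $\delta^{-2}$ with probability at most $2/(\delta^3k)$. Of two distinct pairs of indices, the second contains an index outside the first. Conditioning on the sets of all other indices, both pairs intersect with probability at most $4/(\delta^6k^2)=4\delta/k$.

Let $B=\max_{z<i}B_{zi}$. If exactly $N$ of the $B_{zi}$ are positive, then $\sum B_{zi}-B\le\binom N2$, because each is at most $1$. So (8) gives
$$\mathbb EB\ge(1-O(\delta))\binom m2\frac mk.\tag{9}$$

*A collision improves the decision.* We claim that
$$\max_z\sum_ip_ic_{zi}\ge\frac1m+(1-O(\delta))\frac Bm.$$
If $B=0$, this follows from $\max_zp_z\ge1/m$. Otherwise $B=\mu'_i(S_z)\ge\delta^2$ for some $z\ne i$, and $c_{zi}\ge(1-\delta)B$. The left side is then at least
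$$\Big(\frac1m-\frac{m^3}k\Big)\big(1+(1-\delta)B\big),$$
and the claim follows from $1/k=\delta^7\le\delta B$.

Taking expectations and using (9) proves (5), and with it the theorem. ∎

## 5 Fair Representations for Other Notions of Fairness

Fix $\mathcal P$. We say that a notion of fairness is *convex* if:

1. constant classifiers are fair;
2. randomized post-processing preserves fairness;
3. the fair classifiers with any given finite output set form a closed convex set.

A representation is then fair exactly when it is fair as a classifier. Examples are DP, parity conditioned on one label (EO and PE), and parity conditioned on each label (equalized odds [4]). Convexity is preserved by imposing several notions together and by forbidding the use of $Z$. It also holds when these parity constraints are relaxed in total variation distance.

For a utility $u:\mathcal A\times[k]\to[0,\infty)$, let $V^*(u)$ be the largest expected utility of a fair classifier. Let $V(R,u)$ be the largest expected utility of a classifier over $R$.

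**Theorem 3.** *For every distribution and every convex notion of fairness, there is a fair representation $R$ with at most $k$ values such that*
$$V(R,u)\ge V^*(u)/\sqrt k\qquad\text{for all }u\ge0.$$
*For equalized odds and $k=d(d+1)$ with $d\ge2$, there is a distribution on which no fair representation guarantees a factor larger than $2/(d+1)<2/\sqrt k$.*

*Proof.* Discard labels of probability zero. The *recall vector* of a classifier $f$ with outputs in $[k]$ is $r(y)=\Pr[f=y\mid Y=y]$. The recall vectors of fair classifiers form a compact convex set $H$, which contains $\mathbf 1/k$. Let $R$ be a fair classifier whose recall vector $r^*$ maximizes $\sum_y\log r(y)$ over $H$. The first-order optimality condition is
$$\sum_y\frac{r(y)}{r^*(y)}\le k\qquad\text{for all }r\in H.\tag{10}$$

Fix $u\ge0$, not identically zero, and an optimal fair classifier $f$. Define
$$F(a\mid y)=\Pr[f=a\mid Y=y],\qquad\hat u_a(y)=\Pr[Y=y]\,u(a,y),\qquad w(y)=\sum_aF(a\mid y)\,\hat u_a(y).$$
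Then $|w|=V^*(u)$. The best constant decision has utility $V_0=\max_a|\hat u_a|$, and $0<V_0\le V(R,u)$.

Post-process $f$ by sending $a$ to $y$ with probability $\hat u_a(y)/V_0$, assigning any remaining probability arbitrarily. The result is fair and has recall vector at least $w/V_0$. So (10) gives $\sum_yw(y)/r^*(y)\le kV_0$.

A user who sees $R=y$ may draw a decision from $F(\cdot\mid y)$. Counting utility only on the event $R=Y$ shows that $V(R,u)\ge\langle r^*,w\rangle$. By Cauchy–Schwarz,
$$V^*(u)^2\le\langle r^*,w\rangle\sum_y\frac{w(y)}{r^*(y)}\le k\,V_0\,V(R,u)\le k\,V(R,u)^2.$$
This proves the first claim.

For the second claim, let $n=d+1$, and take equally likely groups indexed by $z\in\mathbb Z_d^n$. In group $z$, draw $X\in\mathbb Z_d^n$ as follows. With probability $1/d^2$, set $X=z$. Otherwise draw $X$ uniformly among the vectors that agree with $z$ in exactly one coordinate.

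For $t\ne t'$, the vector $X$ agrees with $z$ in both coordinates with probability $1/d^2$. It agrees in $t$ but not in $t'$ with probability $(1-d^{-2})/n=(d-1)/d^2$. Hence $(X_t,X_{t'})$ is uniform on $\mathbb Z_d^2$ in every group.

Let $Y=(T,X_T)$, where $T\in[n]$ is uniform and independent of $(X,Z)$. Define $u_t(a,y)=\mathbb 1[y=(t,a)]$. Given $Y=(t',a)$, the coordinate $X_t$ equals $a$ if $t'=t$, and is uniform otherwise, whatever the group. So the classifier $X_t$ satisfies equalized odds, and $V^*(u_t)=1/n$.

Let $R$ satisfy equalized odds, and fix an output $o$. The number
$$\lambda(t,a)=\Pr[R=o\mid Y=(t,a),Z=z]=d\,\Pr[R=o,X_t=a\mid Z=z]$$
does not depend on $z$. Summing over $a$ shows that $\rho=\Pr[R=o\mid Z=z]$ does not depend on $z$ either, and that $\sum_a\lambda(t,a)=d\rho$.

Since $X$ always agrees with $z$ somewhere, $\sum_t\lambda(t,z_t)\ge d\rho$ for every $z$. Choose each $z_t$ to minimize $\lambda(t,\cdot)$. Then
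$$\sum_t\max_a\lambda(t,a)\le\sum_t\big(d\rho-(d-1)\lambda(t,z_t)\big)\le nd\rho-(d-1)d\rho=2d\rho.$$
Every label has probability $1/(nd)$, so summing over $o$ gives $\sum_tV(R,u_t)\le2/n$. Hence $V(R,u_t)\le\frac2nV^*(u_t)$ for some $t$. ∎

Theorem 3 also controls the cost under DP when the number of groups is large.

**Corollary 5.1.** *For all $k,m\ge2$,*
$$\max\Big\{\frac1m,\frac1{\sqrt k}\Big\}\le1-C(k,m)\le O\Big(\frac{\log k}m+\sqrt{\frac{\log k}k}\Big).$$

*Proof.* The first inequality follows from $Q\ge\max_zp_z$ in Section 4, and from Theorem 3 with $u=1-\ell$.

For the second, we may assume $k$ is large. Take the example of Proposition 3.2 with $m'=\min\{m,\lceil\sqrt{k\ln k}\rceil\}$ groups and $d=\lfloor k/m'\rfloor$. If $m'<m$, split one group at random into identical subgroups. The zero-loss classifiers remain fair, and the constraint on representations only becomes stronger. If $N_a$ is the load of bin $a$, Jensen's inequality gives
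$$M(m',d)\le\ln\sum_a\mathbb E\exp(N_a)\le\ln d+\frac{2m'}d.$$
Thus $1-C(k,m)\le(\ln k)/m'+4m'/k$. ∎

## 6 Conclusion and Future Work

We determined the guarantee that replaces zero-cost fair representation when there are many classes. With two groups, the worst-case cost under DP is exactly $\frac12-\frac1k$ for even $k\ge20$, and a linear program finds a representation that meets this bound. For any fixed number of groups, we found the cost up to $o(1/k)$. For general convex notions of fairness, we found the retained fraction of utility up to a constant factor.

Three questions remain open. First, we have not proved the upper bound $\frac12-\frac1k$ for $3\le k\le19$. If it holds, it is tight for $k=3$ and for all even $k$. Second, we do not know whether $C(k,m)=1-M(m,k/m)/m$ for all large multiples $k$ of a fixed $m\ge3$. Third, our constructions use the true distribution, and it would be useful to learn them from samples.
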